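# A covering proof of the corrected Aardal–Lenstra bound on the Frobenius number

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $a_1<\cdots<a_n$ be positive integers with greatest common divisor one. How large is the largest integer $F$ that is not a non-negative integer combination of them? Aardal and Lenstra gave bounds on $F$ for coefficients of the form $a_i=p_iM+r_i$, with $p_i$ and $M$ positive integers. Let $\alpha$ and $\beta$ be the smallest and the largest of the ratios $a_i/p_i$, and assume that $\alpha<\beta$. We prove in a few lines that $F\geq\alpha(\alpha-1)/(\beta-\alpha)-1$. The only tool is that an interval meeting every residue class modulo $\alpha$ has length at least $\alpha$. The lower bound printed in Aardal and Lenstra's preprint of 2002 follows if $\beta-\alpha\leq1$. For every rational value of $\beta-\alpha$ greater than one, we give instances on which the printed bound is false and ours is attained. The classical proof of the upper bound is included.

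*AMS Subject classification:* Primary: 90C10. Secondary: 11D07.
*Key words:* Frobenius number, Decomposable knapsack, Covering.

# 1 Introduction

## 1.1 Problem Statement and Summary of Results

A knapsack equation in only a few variables can defeat branch-and-bound if it is infeasible and has a large right-hand side. It is therefore useful to know how large an infeasible right-hand side can be. Let $\boldsymbol a=(a_1,\ldots,a_n)$ consist of positive integers $a_1<\cdots<a_n$ with $\gcd(a_1,\ldots,a_n)=1$. Call an integer *representable* if it equals $\boldsymbol{ax}$ for some $\boldsymbol x\in\mathbb Z^n_{\geq0}$. The largest integer that is not representable is the *Frobenius number* $F$.

Suppose that $a_i=p_iM+r_i$ with $p_i,M\in\mathbb Z_{>0}$ and $r_i\in\mathbb Z$. Let $r_i/p_i$ be largest for $i=j$ and smallest for $i=k$, and put

$$\alpha=\frac{a_k}{p_k}=M+\frac{r_k}{p_k},\qquad \beta=\frac{a_j}{p_j}=M+\frac{r_j}{p_j},\qquad \delta=\beta-\alpha .$$

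Theorem 1 of Aardal and Lenstra (2002) has three further assumptions, which in this notation read

$$\sum_{i=1}^n|r_i|<2M,\qquad \beta>2,\qquad \beta<2\alpha. \tag{1}$$

It asserts that $f\leq F\leq g$, where

$$f=\frac{a_ja_k(1-2/\beta)}{p_kr_j-p_jr_k}-1=\frac{\alpha(\beta-2)}{\delta}-1,\qquad g=a_1a_n-a_1-a_n. \tag{2}$$

Their statement expands these expressions in powers of $M$. The two forms of $f$ agree because $a_ja_k=p_jp_k\alpha\beta$ and $p_kr_j-p_jr_k=p_jp_k\delta$. We assume throughout that $\delta>0$, as otherwise $f$ is undefined.

In this form the lower bound is false: for $\boldsymbol a=(5,6,7)$ one can have $f=23/2$, whereas $F=9$ (Example 2). What we prove, in Section 2 and without using (1), is that $f^*\leq F\leq g$, where

$$f^*=\frac{\alpha(\alpha-1)}{\delta}-1=f-\alpha\Bigl(1-\frac1\delta\Bigr). \tag{3}$$

For fixed $\boldsymbol p$ and $\boldsymbol r$, both $f$ and $f^*$ have leading term $M^2/\delta$. If $\delta\leq1$, then $f^*\geq f$, and we obtain the printed statement. If $\delta>1$, the correction in (3) cannot be reduced in general: in Section 3 we give, for every rational $\delta>0$, instances that satisfy (1) and have $F=f^*$.

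The preprint was published as Aardal and Lenstra (2004), and an erratum followed in 2006. As we recall it, the published lower bound has $-\beta$ in place of the last term $-1$ of $f$. We have not been able to check this against the published texts, and we claim no priority for noticing the error. Corollary 2 covers that form of the bound as well.

## 1.2 Frobenius Numbers and Branching on Hyperplanes

The earlier proofs of the lower bound that we know of all construct an infeasible right-hand side. Aardal and Lenstra, following an outline by H. W. Lenstra, Jr., project a simplex, map it to $\mathbb R/\mathbb Z$ by means of $\boldsymbol{px}$, and determine the kernel of this map. They then adjust a dilation factor until the image avoids zero. The idea of exploiting the integrality of $\boldsymbol{px}$ is theirs. Aardal and Wolsey (2010) extended the dilation argument to coefficients $p_iM+r_iN$.

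The simplest earlier proof that we know is due to Krishnamoorthy and Pataki (2009; Recipe 2 and Theorems 5 and 6 of the arXiv version). In our notation it goes as follows. Branching on $\boldsymbol{px}\leq m$ or $\boldsymbol{px}\geq m+1$ shows that no integer strictly between $m\beta$ and $(m+1)\alpha$ is representable. One determines the largest $m$ for which this gap is longer than one, namely $m=\lceil(\alpha-1)/\delta\rceil-1$. One then picks an integer in the gap and estimates it to get a closed formula. Picking the largest such integer leads to $f^*$, so the inequality $F\geq f^*$ is implicit in their work. The same gaps occur in the study of proportionally modular semigroups, see Rosales et al. (2003).

Our contribution is the proof. We start from the numbers just above $F$, which are representable by definition, and compare two lengths. The argument of Krishnamoorthy and Pataki is already short. Ours dispenses with its disjunction, the optimization over $m$, the choice of an integer in a gap, and the estimate of that integer. Theirs does give something that ours does not, namely explicit infeasible instances with certificates.

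Comparing volumes in a lattice covering is a known source of lower bounds on $F$. It is usually applied to the $(n-1)$-dimensional covering of Kannan (1992), see Aliev and Gruber (2007). We apply the same principle on the real line.

The upper bound $g$ is due to Schur, see Brauer (1942). We prove it by the standard argument on partial sums, which is used for instance by Granville and Shakan (2020).

## 1.3 Notation

We write $\boldsymbol{px}$ for $\sum_ip_ix_i$. Since $\alpha p_i\leq a_i\leq\beta p_i$ for each $i$, we have

$$\alpha\,\boldsymbol{px}\leq\boldsymbol{ax}\leq\beta\,\boldsymbol{px}\qquad\text{for all }\boldsymbol x\geq\boldsymbol 0. \tag{4}$$

Two real numbers are *congruent modulo* $\alpha$ if their difference is an integer multiple of $\alpha$. The number $\alpha$ itself need not be an integer.

# 2 The Bounds and the Covering Argument

The idea is easiest to see when $\alpha=M$. The representable numbers $F+1,\ldots,F+M$ occupy all residue classes modulo $M$. But $\boldsymbol{ax}$ is congruent to $\boldsymbol{rx}$, which is non-negative and only a small fraction of $\boldsymbol{ax}$. Unless $F$ is large, there is no room for all the classes.

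**Theorem 1** *Let $a_1<\cdots<a_n$ be positive integers with $\gcd(a_1,\ldots,a_n)=1$, and let $p_1,\ldots,p_n$ be positive integers such that $\alpha=\min_ia_i/p_i$ is less than $\beta=\max_ia_i/p_i$. Then*

$$\frac{\alpha(\alpha-1)}{\beta-\alpha}-1\;\leq\;F\;\leq\;a_1a_n-a_1-a_n .$$

**Proof:** *Lower bound.* Every real number is congruent modulo $\alpha$ to some $t\in(F,F+\alpha]$. As $\lceil t\rceil>F$, there is an $\boldsymbol x\in\mathbb Z^n_{\geq0}$ with $t\leq\boldsymbol{ax}<t+1$. By (4) we have $\alpha\,\boldsymbol{px}<t+1$ and $\boldsymbol{px}\geq t/\beta$, so

$$-1\;<\;t-\alpha\,\boldsymbol{px}\;\leq\;t\Bigl(1-\frac\alpha\beta\Bigr)\;\leq\;(F+\alpha)\Bigl(1-\frac\alpha\beta\Bigr).$$

Since $\boldsymbol{px}$ is an integer, the interval between the two outer terms meets every residue class modulo $\alpha$. Its length is therefore at least $\alpha$. Thus $1+(F+\alpha)(1-\alpha/\beta)\geq\alpha$, that is,

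$$F\;\geq\;\frac{\beta(\alpha-1)}{\beta-\alpha}-\alpha\;=\;\frac{\alpha(\alpha-1)}{\beta-\alpha}-1 .$$

*Upper bound.* As the $a_i$ have greatest common divisor one, $F$ is congruent modulo $a_1$ to a sum of numbers $a_i$, with repetitions allowed. Take such a sum $s$ with the fewest terms. Its partial sums, including the empty one, are distinct modulo $a_1$, for otherwise a block of terms could be deleted. So $s$ has at most $a_1-1$ terms. The numbers $s,s+a_1,s+2a_1,\ldots$ are representable and $F$ is not, whence $F\leq s-a_1\leq(a_1-1)a_n-a_1$. □

**Example 1** The running example of Aardal and Lenstra (2002) is $\boldsymbol a=(12223,12224,36672)$ with $\boldsymbol p=(1,1,3)$. Here $\alpha=12223$ and $\beta=12224$. Theorem 1 gives $F\geq12223\cdot12222-1=149{,}389{,}505$, which is exactly the Frobenius number that they report. □

**Remark 1** The same idea applies to $a_i=p_iM+r_iN$ with $N\in\mathbb Z$, the case left open in the preprint and later treated by Aardal and Wolsey (2010). Suppose that $R=\max_i|r_i|>0$. The integer $\boldsymbol{rx}$ determines $\boldsymbol{ax}$ modulo $M$, so representations of $F+1,\ldots,F+M$ yield $M$ different values of $\boldsymbol{rx}$. All of them satisfy $|\boldsymbol{rx}|\leq R(F+M)/a_1$. Hence $F\geq a_1(M-1)/(2R)-M$.

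# 3 The Original Statement

The proof of Theorem 1 does not depend on this section. Here we compare that theorem with the assertion $f\leq F\leq g$.

## 3.1 The Valid Forms

**Corollary 2** *Let $\boldsymbol a=M\boldsymbol p+\boldsymbol r$ be as in Section 1.1, with $\delta>0$. Then $F\leq g$, and the following hold.*

1. *If $\delta\leq1$, then $F\geq f$.*
2. *If $\beta<2\alpha$, and in particular if (1) holds, then*
$$F\;>\;\frac{\alpha(\beta-2)}{\delta}-\alpha\;>\;\frac{\alpha(\beta-2)}{\delta}-\beta .$$

**Proof:** By Theorem 1 and (3), we have $f-\alpha+\alpha/\delta\leq F\leq g$. In the first case $\alpha/\delta\geq\alpha$, and in the second case $\alpha/\delta>1$. □

## 3.2 The Extremal Instances

We first show that the restriction $\delta\leq1$ in Corollary 2 cannot be replaced by the assumptions (1).

**Example 2** Let $M=5$, $\boldsymbol p=(1,1,1)$ and $\boldsymbol r=(0,1,2)$, so that $\boldsymbol a=(5,6,7)$. Then $\alpha=5$ and $\beta=7$, and (1) holds. The representable numbers are $0,5,6,7$ and all integers from $10$ on. Hence $F=9=f^*$, while $f=23/2$.

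The step that fails in the proof of Aardal and Lenstra (2002) is the last one, which in their notation is $k^*\geq\lfloor(1-2d_j)/L\rfloor$. For this instance the left-hand side is $8$ and the right-hand side is $12$. □

The example belongs to a family containing every possible value of $\delta$. The Frobenius numbers of this family are classical, see Brauer (1942) and Selmer (1977), but we verify what we need.

**Proposition 3** *Let $u,v,\ell$ be positive integers, and let $M=\ell u+1$, $\boldsymbol p=(1,v,\ldots,v)$ and $\boldsymbol r=(0,1,\ldots,u)$, so that*

$$\boldsymbol a=(M,\;vM+1,\;\ldots,\;vM+u).$$

*Then $\delta=u/v$ and $F=f^*$. In particular, $F<f$ if $u>v$. For fixed $u$ and $v$, the assumptions (1) hold for all sufficiently large $\ell$.*

**Proof:** The coefficients increase, and the first two are relatively prime. We have $\alpha=M$ and $\beta=M+u/v$. So (1) holds for large $\ell$, and $f^*=\ell vM-1$.

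Every integer $s$ with $0\leq s\leq M-1=\ell u$ is a sum of $\ell$ integers from $\{0,\ldots,u\}$. Therefore $\ell vM+s$ is a sum of $\ell$ terms taken from the representable numbers $vM,vM+1,\ldots,vM+u$. Adding multiples of $M$ shows that every integer from $\ell vM$ on is representable. Thus $F\leq f^*$, and Theorem 1 gives equality. If $u>v$, then $f^*<f$ by (3). □

To summarize, the printed lower bound holds for all admissible instances with a given value of $\delta$ if and only if $\delta\leq1$. The bound of Theorem 1 holds for every rational $\delta>0$, and for each such $\delta$ it is attained with arbitrarily large $M$.
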